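# THE PRICE OF ORTHOGONALITY IN LOW-RANK APPROXIMATION OF HIGH-ORDER TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual orthogonality of the rank-1 terms guarantees that best low-rank tensor approximations exist. In this paper we determine how many terms this requirement costs when the order is high. Fix a relative accuracy and consider the worst tensor of order $k$ and rank at most $R$. Over the complex numbers it needs $k^{\Theta(\log R)}$ orthogonal terms, for $k\ge R$ and $R$ large. Over the real numbers it needs between $(k/R)^{R-O(\sqrt R)}$ and $k^{R-1}$ terms, for $k\ge 2R$. For exact decompositions of real $2\times\cdots\times2$ tensors the worst case is precisely $\sum_{j<R}\binom{k-1}{j}$. The lower bounds hold for every pattern of orthogonality. The complex upper bound is attained by a randomized SVD-based algorithm. For an arbitrary tensor $T$, it returns $(kR/\varepsilon)^{O(\log(2R/\varepsilon))}$ orthogonal complex terms whose expected squared error exceeds the infimum over all rank-$R$ approximations by at most $\varepsilon\|T\|_F^2$. A real version competes with all real approximations having bounded coefficients.

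**Key words.** tensor, orthogonal low-rank approximation, orthogonal rank, singular value decomposition, curse of dimensionality

**AMS subject classifications.** 15A18, 15A69, 41A46, 65F55, 68W25

## 1. Introduction.

A tensor need not have a best approximation of a given rank, because the terms of a minimizing sequence may diverge and cancel [7]. A classical remedy is to make the terms orthogonal. For $T\in\mathbb F^{I_1\times\cdots\times I_k}$, where $\mathbb F=\mathbb R$ or $\mathbb C$ and $k\geq2$, one minimizes

$$\Big\|T-\sum_{r=1}^M\lambda_rH_r\Big\|_F^2,\qquad H_r=\bigotimes_{i=1}^k\mathbf u_r^{(i)},\tag{1.1}$$

over scalars $\lambda_r$ and unit vectors $\mathbf u_r^{(i)}$ satisfying

$$\langle H_{r_1},H_{r_2}\rangle=\prod_{i=1}^k\big\langle\mathbf u_{r_1}^{(i)},\mathbf u_{r_2}^{(i)}\big\rangle=\delta_{r_1r_2}.\tag{1.2}$$

The least $M$ giving error zero is the orthogonal rank of $T$ [12].

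Most algorithms enforce (1.2) by prescribing orthonormal factor matrices in all modes [6], in one mode [19], or in a fixed set of modes, as do Guan and Chu [10]. For these problems, convergence to stationary points is studied in [10, 19, 21] and approximation algorithms in [20]. A prescribed mode, however, limits $M$ to the size of that mode, so the error cannot in general be made small. Condition (1.2) itself has no such limitation, since it lets the orthogonal mode depend on the pair of terms.

Guan and Chu [10, section 5] remark that orthogonal approximations tend to require a large rank parameter, and that other formats are preferred for this reason. We ask how large that parameter has to be. For $T\ne0$ and $0\le\varepsilon<1$, let $M_{\mathbb F}(T,\varepsilon)$ be the least $M$ for which (1.1) can be made at most $\varepsilon\|T\|_F^2$ under (1.2). Define

$$M_{\mathbb F}(k,R,\varepsilon)=\max\{M_{\mathbb F}(T,\varepsilon):\ T\text{ has order }k\text{ and rank at most }R\text{ over }\mathbb F\},$$

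where the mode sizes are arbitrary. Our main result is as follows.

**THEOREM 1.1.** *For every $\varepsilon\in(0,1)$ there are positive constants $c,C,R_0$, depending only on $\varepsilon$, such that*

$$k^{c\log R}\le M_{\mathbb C}(k,R,\varepsilon)\le k^{C\log R}\qquad\text{for }k\ge R\ge R_0,\tag{1.3}$$

$$(k/R)^{R-C\sqrt R}\le M_{\mathbb R}(k,R,\varepsilon)\le k^{R-1}\qquad\text{for }k\ge2R.\tag{1.4}$$

*Moreover, for all $k$ and $R$, the largest real orthogonal rank of an order-$k$ tensor in $\mathbb R^{2\times\cdots\times2}$ of real rank at most $R$ is $\sum_{j=0}^{R-1}\binom{k-1}{j}$.*

For example, when $k=2R$, real orthogonal approximation may need exponentially many terms to capture even one percent of $\|T\|_F^2$. With complex terms, $k^{O(\log k)}$ always suffice to capture ninety-nine percent, and no polynomial bound is possible.

The closest earlier constructions are the sequential unfolding SVD [16] and the TTr1SVD [4]. They satisfy (1.2) by expanding $T$ recursively in singular vectors, and their bound on the number of terms is $R^{k-1}$ for a tensor of rank $R$. The orthogonal rank is known to exceed the rank for some tensors and to be lower semicontinuous [22]. Decompositions in which every pair of terms is orthogonal in two modes behave more like the matrix SVD but exist only for special tensors; see [15] and its references. Without orthogonality, Song, Woodruff, and Zhong [17] obtain relative-error approximations with $O((R/\varepsilon)^{k-1})$ terms for fixed $k$. Additive-error algorithms for rank-1 approximation and for sums with bounded coefficients have been developed in quantum learning [1, 3]. To our knowledge, the growth rates (1.3) and (1.4) were not known.

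The contributions of this paper are the following:

- We develop an SVD-based algorithm whose output satisfies (1.2) exactly. Over $\mathbb C$ it matches the global infimum of the unconstrained rank-$R$ problem, in expectation and up to $\varepsilon\|T\|_F^2$, with quasi-polynomially many terms. It needs no initial guess and no assumption on $T$ (Theorem 4.2).
- Over $\mathbb R$ we prove a corresponding guarantee against approximations with bounded coefficients (Theorem 4.3).
- We prove lower bounds for all families satisfying (1.2), including those that no recursive procedure produces (Theorems 5.3–5.5).

Several ideas come from other areas. Our recursion trees are counted like the decision trees of bounded rank in [9]. Tilting the splitting direction was suggested by displacement receivers in optical detection [8]. Averages over all bipartitions of the modes occur in [11], and potentials that decrease under measurement occur in [5]. Lemma 2.4 can be read as a quantitative form of the no-masking principle [14]. Lemma 5.1 is the classical bound for the Bell inequalities of [2].

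Section 2 contains notation and auxiliary inequalities. The algorithm is given in section 3 and analyzed in section 4. Lower bounds are proved in section 5, and section 6 lists what remains open.

## 2. Preliminaries.

Write $[\![k]\!]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, inner products are linear in the second argument, and $\log$ is the natural logarithm.

For $\alpha\subseteq[\![k]\!]$, let $S_{(\alpha)}$ be the unfolding of $S$ whose rows are indexed by the modes in $\alpha$. It is a row vector when $\alpha=\emptyset$. We abbreviate $S_{(\{\ell\})}$ to $S_{(\ell)}$ and put $G_\alpha(S)=S_{(\alpha)}S_{(\alpha)}^*$. The action of a matrix $\Pi$ on mode $\ell$ is written $\Pi\times_\ell S$. Set

$$d_R(S)=\inf_{\operatorname{rank}_{\mathbb C}X\le R}\|S-X\|^2,\qquad \tau_R(S)=2^{-k}\sum_{\alpha\subseteq[\![k]\!]}\ \sum_{j>R}\sigma_j(S_{(\alpha)})^2 .$$

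The Eckart–Young theorem gives $\tau_R\le d_R$.

Under (1.2) the optimal scalars are $\lambda_r=\langle H_r,T\rangle$. Hence the accuracy $\varepsilon$ is reached exactly when

$$\sum_r|\langle H_r,T\rangle|^2\ge(1-\varepsilon)\|T\|^2.\tag{2.1}$$

**LEMMA 2.1** (cf. [22]). *If $T_j\to T\neq0$, then $M_{\mathbb F}(T_j,\varepsilon)\ge M_{\mathbb F}(T,\varepsilon)$ for all large $j$.*

*Proof.* The families of a given size satisfying (1.2) form a compact set, and (2.1) is preserved under limits. ∎

Thus lower bounds may be proved for limits of tensors of rank at most $R$.

**LEMMA 2.2.** *Let $f=d_R$ or $f=2\tau_R$, and let $\ell\in[\![k]\!]$.*

(i) *For an orthogonal projector $\Pi$, we have $f(S)\ge f(\Pi\times_\ell S)+f((I-\Pi)\times_\ell S)$.*

(ii) *If $\sigma_1(B_{(\ell)})^2\le\zeta$, then $\|B\|^2\le f(B)+R^2\zeta$.*

*Proof.* Projecting one mode increases neither the rank of $X$ nor the rank of any unfolding of $X$. So (i) follows by applying the Pythagorean theorem to $S-X$.

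For $f=d_R$, statement (ii) follows from the Eckart–Young theorem for $B_{(\ell)}$. For $f=2\tau_R$, partition $[\![k]\!]\setminus\{\ell\}$ into $\alpha$ and $\beta$. Let $\Pi_\alpha$ and $\Pi_\beta$ project onto the (at most) $R$ dominant left singular vectors of $B_{(\alpha)}$ and $B_{(\beta)}$. They act on disjoint sets of modes and therefore commute. Their product acts on the column index of $B_{(\ell)}$ as a projector of rank at most $R^2$. Hence

$$\|(I-\Pi_\alpha)B\|^2+\|(I-\Pi_\beta)B\|^2\ge\|B\|^2-\|\Pi_\alpha\Pi_\beta B\|^2\ge\|B\|^2-R^2\zeta .$$

Since $B_{(\beta)}$ and $B_{(\alpha\cup\{\ell\})}$ have the same singular values, the left side averages over $\alpha$ to $2\tau_R(B)$. ∎

Our analysis measures singular values through the function

$$g(y)=\int_1^\infty\log(1+y/s^2)\,ds=2\sqrt y\arctan\sqrt y-\log(1+y),\qquad y\ge0.$$

We also use $h(y)=\int_1^\infty\big(y/(y+s^2)\big)^2ds$ and the constant $\theta=81/80$.

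**LEMMA 2.3.** *The function $g$ is concave, and*

$$y-y^2/6\le g(y)\le\min\{y,\pi\sqrt y\},\qquad \theta g(y/\theta)\le g(y)+h(y)/40 .$$

*Proof.* We have $g(0)=0$. The derivative $g'(y)=\arctan(\sqrt y)/\sqrt y$ is decreasing and lies between $1-y/3$ and $\min\{1,\pi/(2\sqrt y)\}$. This proves concavity and the first pair of bounds. Next,

$$2h(y)=-2y^2g''(y)=\sqrt y\arctan\sqrt y-\frac{y}{1+y}\ge\sqrt y\arctan\sqrt y-\log(1+y)=g(y)-yg'(y).$$

The function $a\mapsto ag(y/a)$ is concave, with derivative $g(y)-yg'(y)$ at $a=1$. Its tangent line at $a=1$ gives the last bound. ∎

Define the sets of unit vectors

$$Z_{\mathbb R}=\{(1,0),\ (0,1),\ (1,\pm1)/\sqrt2\},\qquad Z_{\mathbb C}=Z_{\mathbb R}\cup\{(1,\pm\mathrm i)/\sqrt2\},$$

and let $\operatorname{avg}$ denote the uniform average over $z\in Z_{\mathbb F}$. For both sets, $\operatorname{avg}z_a\bar z_b=\delta_{ab}/2$. For $Z_{\mathbb C}$, direct calculation also gives

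$$\operatorname{avg}z_a\bar z_bz_c\bar z_d=(\delta_{ab}\delta_{cd}+\delta_{ad}\delta_{bc})/6.\tag{2.2}$$

The next lemma is the core of the upper bound. With $\theta$ replaced by $1$ it would be Jensen's inequality. The improvement does not depend on the size of the matrices.

**LEMMA 2.4.** *Let $A=A(z)=z_1A_1+z_2A_2$, where $A_1,A_2$ are complex matrices of the same size and $z\in Z_{\mathbb C}$. Then*

$$\operatorname{tr}g(\operatorname{avg}AA^*)+\operatorname{tr}g(\operatorname{avg}A^*A)\ge2\theta\operatorname{avg}\operatorname{tr}g(AA^*/\theta).\tag{2.3}$$

*Proof.* For a matrix function $B$ of $z$, put $\operatorname{var}B=\operatorname{avg}\|B-\operatorname{avg}B\|^2$. If $N$ or $N^*$ is linear in $z$, then (2.2) yields

$$\operatorname{avg}\|NN^*\|^2=\operatorname{avg}\|N^*N\|^2=\tfrac23\big(\|\operatorname{avg}NN^*\|^2+\|\operatorname{avg}N^*N\|^2\big).$$

It follows that

$$\|\operatorname{avg}NN^*\|^2=\operatorname{var}(NN^*)+2\operatorname{var}(N^*N).\tag{2.4}$$

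Let $P=I+\operatorname{avg}AA^*$, $Q=I+\operatorname{avg}A^*A$, $N_1=P^{-1/2}A$, and $N_2=Q^{-1/2}A^*$. Consider the square matrix

$$K=\begin{bmatrix}P^{-1/2}&N_1\\-N_2&Q^{-1/2}\end{bmatrix},\qquad KK^*=\begin{bmatrix}P^{-1}+N_1N_1^*&0\\0&Q^{-1}+N_2N_2^*\end{bmatrix}.$$

We have $\operatorname{avg}KK^*=I$, so

$$v:=\operatorname{avg}\|KK^*-I\|^2=\operatorname{var}(N_1N_1^*)+\operatorname{var}(N_2N_2^*).$$

The diagonal blocks of $K^*K$ are $P^{-1}+N_2^*N_2$ and $Q^{-1}+N_1^*N_1$, and $\|K^*K-I\|=\|KK^*-I\|$. Therefore $\operatorname{var}(N_1^*N_1)+\operatorname{var}(N_2^*N_2)\le v$. Applying (2.4) to $N_1$ and $N_2$, we obtain

$$\|I-P^{-1}\|^2+\|I-Q^{-1}\|^2\le3v.\tag{2.5}$$

By the Cauchy–Schwarz inequality, $AA^*\preceq A_1A_1^*+A_2A_2^*=2(P-I)$, and likewise $A^*A\preceq2(Q-I)$. The function $\varphi(y)=y^2/(1+y)^2$ is increasing and satisfies $\varphi(2y)\le4\varphi(y)$. Monotonicity of eigenvalues and (2.5) thus give, for every $z$,

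$$\operatorname{tr}\varphi(AA^*)\le4\min\{\|I-P^{-1}\|^2,\|I-Q^{-1}\|^2\}\le6v.$$

The same two matrix inequalities show that $0\prec KK^*\preceq2I$. For $0<x\le2$,

$$x-1-\log x=(x-1)^2\int_0^1\frac{s\,ds}{1+s(x-1)}\ge(1-\log2)(x-1)^2\ge\tfrac3{10}(x-1)^2.$$

Consequently,

$$\begin{aligned}\log\det P+\log\det Q-2\operatorname{avg}\log\det(I+AA^*)&=\operatorname{avg}\operatorname{tr}\big(KK^*-I-\log(KK^*)\big)\\&\ge\tfrac3{10}v\ \ge\ \tfrac1{20}\operatorname{avg}\operatorname{tr}\varphi(AA^*).\end{aligned}$$

Apply this inequality to $A/s$ and integrate over $s\ge1$. The left side of (2.3) is then at least $2\operatorname{avg}\operatorname{tr}\big(g(AA^*)+h(AA^*)/40\big)$. Lemma 2.3 completes the proof. ∎

## 3. An algorithm for orthogonal low-rank approximation.

Recursive expansion in singular vectors can be wasteful. Let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb F^2$. For $\mathbf e_0^{\otimes k}+\mathbf e_1^{\otimes k}$, the vectors $(\mathbf e_0\pm\mathbf e_1)/\sqrt2$ are a valid choice of singular vectors at every step, and they produce $2^{k-1}$ terms of equal norm. We use random combinations of two singular vectors instead.

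For $S\ne0$, put

$$\mathcal V(S)=\bigotimes_{\ell=1}^k\operatorname{range}S_{(\ell)},\qquad D(S)=\sum_{\ell=1}^k(\operatorname{rank}S_{(\ell)}-1).$$

Then $S\in\mathcal V(S)$, and $D(S)=0$ exactly when $S$ has rank one. The algorithm has two ingredients.

(i) *Splitting.* Suppose that $\operatorname{rank}S_{(\ell)}\ge2$. Let $\mathbf u_1,\mathbf u_2$ be two dominant left singular vectors, with singular values $\sigma_1\ge\sigma_2>0$. Define

$$\mathbf y_z=\frac{\bar z_1}{\sigma_1}\mathbf u_1+\frac{\bar z_2}{\sigma_2}\mathbf u_2,\qquad \mathbf x_z=\frac{\mathbf y_z}{\|\mathbf y_z\|}.$$

Draw $z\in Z_{\mathbb F}$ with probability proportional to $\|\mathbf y_z\|^2$, and set

$$S'=(\mathbf x_z\mathbf x_z^*)\times_\ell S,\qquad S''=S-S'.\tag{3.1}$$

Let $V_1,V_2$ be the orthonormal tensors of order $k-1$ obtained by reshaping the rows $\mathbf u_j^*S_{(\ell)}/\sigma_j$. With $\mathbf x_z$ placed in mode $\ell$,

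$$S'=\sqrt{p_z}\ \mathbf x_z\otimes(z_1V_1+z_2V_2),\qquad p_z=\|S'\|^2=\|\mathbf y_z\|^{-2}.\tag{3.2}$$

The probability of $z$ is inversely proportional to $p_z$. Hence, with $\bar p=\mathbb Ep_z$, every function $F$ satisfies

$$\mathbb E[p_zF(z)]=\bar p\operatorname{avg}F(z).\tag{3.3}$$

Since $\mathbf x_z\in\operatorname{range}S_{(\ell)}$, both $S'$ and $S''$ are nonzero and have a smaller value of $D$ than $S$. Also, $\mathcal V(S')$ and $\mathcal V(S'')$ are mutually orthogonal subspaces of $\mathcal V(S)$.

(ii) *Truncation.* To make the number of terms independent of the mode sizes, we first apply the sequentially truncated HOSVD [18]. Put $T^{(0)}=T$ and

$$T^{(\ell)}=\Pi_\ell\times_\ell T^{(\ell-1)},\qquad B^{(\ell)}=T^{(\ell-1)}-T^{(\ell)},\qquad\ell=1,\dots,k,$$

where $\Pi_\ell$ projects onto $\min\{n,I_\ell\}$ dominant left singular vectors of $T^{(\ell-1)}_{(\ell)}$. Then

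$$\sigma_1\big(B^{(\ell)}_{(\ell)}\big)^2\le\|T\|^2/n.\tag{3.4}$$

---

**Algorithm 1** (Orthogonal approximation by random splitting.)

**Require:** A nonzero tensor $T$ over $\mathbb F$ and integers $n,t\ge1$.
**Ensure:** A sum $\widehat T$ of mutually orthogonal rank-1 tensors over $\mathbb F$.

1. Compute $T^{(k)}$ as in (ii).
2. Return $\widehat T=\mathsf{Peel}(T^{(k)},t)$.

**Procedure** $\mathsf{Peel}(S,t)$:

1. If $t=0$, return the empty sum.
2. If $D(S)=0$, return the single term $S$.
3. Split $S$ by (3.1) in the first mode $\ell$ with $\operatorname{rank}S_{(\ell)}\ge2$, using a fresh random draw.
4. Return $\mathsf{Peel}(S',t-1)+\mathsf{Peel}(S'',t)$.

---

**LEMMA 3.1.** *The output $\widehat S=\mathsf{Peel}(S,t)$ has at most $\sum_{j<t}\binom{D(S)}j$ terms. They lie in $\mathcal V(S)$, are mutually orthogonal, and are orthogonal to $S-\widehat S$. Consequently $\widehat T$ has at most $(kn)^{t-1}$ terms, it is the orthogonal projection of $T$ onto their span, and*

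$$\|T-\widehat T\|^2=\|T^{(k)}-\widehat T\|^2+\sum_{\ell=1}^k\|B^{(\ell)}\|^2.\tag{3.5}$$

*Proof.* The assertions on $\widehat S$ are clear when $t=0$ or $D(S)=0$. Otherwise they follow by induction on $D(S)$, using $\mathcal V(S')\perp\mathcal V(S'')$ for orthogonality and Pascal's rule for the count.

Next, $D(T^{(k)})\le k(n-1)$ and $\sum_{j<t}\binom Dj\le(D+1)^{t-1}$. Finally, $\Pi_\ell$ annihilates $B^{(\ell)}$ and fixes both $\mathcal V(T^{(k)})$ and all later $B^{(\ell')}$. So the $B^{(\ell)}$ are orthogonal to each other and to $\mathcal V(T^{(k)})$. ∎

We comment briefly on the cost, assuming exact arithmetic and the usual operation count for an SVD. Following the calls on $S''$ from any split leads to an output term within $\sum_\ell I_\ell$ steps. An output with $M$ terms therefore uses at most $M\sum_\ell I_\ell$ splits. A split needs only the matrices $S_{(\ell)}S_{(\ell)}^*$ and a projection in one mode. In the canonical and tensor-train formats, these matrices are obtained by standard contractions, and the projection changes a single factor or core. Thus the total cost is $M$ times a polynomial in the input size, whether $T$ is dense or is given in either format.

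## 4. Convergence.

We now bound the error in terms of $t$, first over $\mathbb C$ and then over $\mathbb R$.

**4.1. Complex terms.** For $u>0$ and a nonzero positive semidefinite matrix $G$, define

$$\Gamma_u(G)=u\,(\operatorname{tr}G)\operatorname{tr}g\Big(\frac{G}{u\operatorname{tr}G}\Big),\qquad \Phi_u(S)=2^{-k}\sum_{\alpha\subseteq[\![k]\!]}\Gamma_u(G_\alpha(S)).$$

Since $g$ is concave, so is $G\mapsto\operatorname{tr}g(G/u)$. Hence $\Gamma_u$ is concave and positively homogeneous, and therefore superadditive. It depends only on the nonzero eigenvalues of $G$.

**LEMMA 4.1.** *For $\mathbb F=\mathbb C$, the split* (3.1) *satisfies $\mathbb E[\Phi_{\theta u}(S')+\Phi_u(S'')]\le\Phi_u(S)$.*

*Proof.* Partition $[\![k]\!]\setminus\{\ell\}$ into $\alpha$ and $\beta$. Let $A(z)$ be the unfolding of $z_1V_1+z_2V_2$ with row modes $\alpha$, so that $\|A(z)\|=1$. Because $\ell\notin\alpha$,

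$$G_\alpha(S)=G_\alpha(S')+G_\alpha(S''),\qquad G_\alpha(S')=p_zAA^*.$$

Take expectations in the first identity. Superadditivity, Jensen's inequality, and (3.3) give

$$\Gamma_u(G_\alpha(S))-\mathbb E\,\Gamma_u(G_\alpha(S''))\ge\Gamma_u(\mathbb EG_\alpha(S'))=u\bar p\operatorname{tr}g(\operatorname{avg}AA^*/u).$$

The same holds for $\beta$, with $A^*A$ on the right. By Lemma 2.4 applied to $A/\sqrt u$, and by (3.3), the two right sides add up to at least

$$2\theta u\bar p\operatorname{avg}\operatorname{tr}g\big(AA^*/(\theta u)\big)=\mathbb E\big[\Gamma_{\theta u}(G_\alpha(S'))+\Gamma_{\theta u}(G_\beta(S'))\big].$$

For every tensor, $G_\beta$ and $G_{\alpha\cup\{\ell\}}$ have the same nonzero eigenvalues. Summing over $\alpha\subseteq[\![k]\!]\setminus\{\ell\}$ proves the lemma. ∎

**THEOREM 4.2.** *Let $T\neq0$ be any real or complex tensor of order $k$, let $R\ge1$, and let $0<\varepsilon<1$. Run Algorithm* 1 *with $\mathbb F=\mathbb C$ and*

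$$n=\lceil3kR^2/\varepsilon\rceil,\qquad t=\lceil81\log(45R/\varepsilon^3)\rceil .$$

*Then $\widehat T$ has at most $(kn)^{t-1}$ mutually orthogonal rank-1 terms, and*

$$\mathbb E\|T-\widehat T\|^2\le\min\{d_R(T),\,2\tau_R(T)\}+\varepsilon\|T\|^2.\tag{4.1}$$

*Proof.* Put $L=1/(2\varepsilon)$. We claim that, for all $S\neq0$ and $j\ge0$,

$$\mathbb E\|S-\mathsf{Peel}(S,j)\|^2\le\Phi_{L\theta^{-j}}(S)+\frac{\|S\|^2}{6L}.\tag{4.2}$$

If $j=0$, the left side is $\|S\|^2$, and the bound $g(y)\ge y-y^2/6$ gives

$$\Gamma_L(G)\ge\operatorname{tr}G-\frac{\operatorname{tr}(G^2)}{6L\operatorname{tr}G}\ge\Big(1-\frac1{6L}\Big)\operatorname{tr}G .$$

If $j\ge1$ and $D(S)=0$, the left side is zero. In the remaining case the errors of the two recursive calls are orthogonal, and $\|S'\|^2+\|S''\|^2=\|S\|^2$. So (4.2) follows from Lemma 4.1 by induction on $D(S)$.

Now take $S=T^{(k)}$ and $u=L\theta^{-t}$. In each unfolding, use $g(y)\le\pi\sqrt y$ for the first $R$ singular values and $g(y)\le y$ for the others. The first $R$ singular values sum to at most $\sqrt R\|S\|$, so

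$$\Phi_u(S)\le\tau_R(S)+\pi\sqrt{uR}\,\|S\|^2 .$$

As $\log\theta\ge1/81$, we have $uR\le\varepsilon^2/90$ and $\pi\sqrt{uR}\le\varepsilon/3$. Hence (4.2) yields $\mathbb E\|S-\widehat T\|^2\le\tau_R(S)+\frac23\varepsilon\|T\|^2$.

Let $f=d_R$ or $f=2\tau_R$. In both cases $\tau_R\le f$. By (3.5), (3.4), and Lemma 2.2(ii),

$$\mathbb E\|T-\widehat T\|^2\le f(T^{(k)})+\sum_{\ell=1}^kf(B^{(\ell)})+\Big(\frac{2\varepsilon}3+\frac{kR^2}n\Big)\|T\|^2 .$$

By Lemma 2.2(i), the terms involving $f$ sum to at most $f(T)$. ∎

The error $\|T\|^2-\sum_r|\lambda_r|^2$ is available after each run. By Markov's inequality, the best of $O(1/\varepsilon)$ independent runs attains the bound in (4.1), with $2\varepsilon$ in place of $\varepsilon$, with probability at least $0.99$.

**4.2. Real terms.** Theorem 5.5 will show that Theorem 4.2 has no real analogue in terms of the rank alone. There is one if the competing approximation has bounded coefficients.

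**THEOREM 4.3.** *Let $T\ne0$ be real, let $\kappa\ge1$, and let $0<\varepsilon<1$. Run Algorithm* 1 *with $\mathbb F=\mathbb R$, $n=\lceil(4k\kappa/\varepsilon)^2\rceil$, and $t=\lceil13\log(4\kappa/\varepsilon)\rceil$. Then*

$$\mathbb E\|T-\widehat T\|^2\le\|T-X\|^2+\varepsilon\|T\|^2$$

*for every real combination $X=\sum_rc_rX_r$ of real unit rank-1 tensors with $\sum_r|c_r|\le\kappa\|T\|$.*

*Proof.* Let $\rho=\cos(\pi/8)$, so that $\rho\le e^{-1/13}$. We claim that every real $H$ of rank at most one satisfies

$$\mathbb E\,|\langle H,S-\mathsf{Peel}(S,j)\rangle|\le\rho^j\|H\|\,\|S\|.\tag{4.3}$$

This is clear if $j=0$ or $D(S)=0$. Otherwise we use induction on $D(S)$ and normalize so that $\|H\|=\|S\|=1$. Let $\mathbf a$ be the unit factor of $H$ in the splitting mode, and define $b\in\mathbb R^2$ by $b_i=\langle\mathbf a,\mathbf u_i\rangle/\sigma_i$. Then

$$q_z:=\langle\mathbf a,\mathbf x_z\rangle^2=p_z\langle b,z\rangle^2 .$$

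The errors of the two recursive calls lie in $\mathcal V(S')$ and $\mathcal V(S'')$. In their inner products with $H$, we may therefore replace $\mathbf a$ by its components parallel and orthogonal to $\mathbf x_z$, respectively. By induction, the arithmetic-geometric mean inequality, and (3.3), the left side of (4.3) is at most

$$\rho^j\,\mathbb E\Big[\frac{\sqrt{p_zq_z}}\rho+\sqrt{(1-p_z)(1-q_z)}\Big]\le\rho^j\Big(1+\bar p\operatorname{avg}\Big[\frac{|\langle b,z\rangle|}\rho-\frac{1+\langle b,z\rangle^2}2\Big]\Big).$$

On $Z_{\mathbb R}$ we have $\operatorname{avg}\langle b,z\rangle^2=\|b\|^2/2$ and

$$\operatorname{avg}|\langle b,z\rangle|=\tfrac14\big((1+\sqrt2)\max_i|b_i|+\min_i|b_i|\big)\le\rho\|b\|/\sqrt2 .$$

The average of the last bracket is thus at most $-\frac12(1-\|b\|/\sqrt2)^2\le0$. This proves (4.3).

By (3.4), $|\langle X_r,B^{(\ell)}\rangle|\le\|T\|/\sqrt n$. Together with (4.3), this gives

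$$\mathbb E|\langle X,T-\widehat T\rangle|\le\kappa(\rho^t+k/\sqrt n)\|T\|^2\le\tfrac\varepsilon2\|T\|^2 .$$

The theorem now follows from

$$\|T-\widehat T\|^2=\langle T,T-\widehat T\rangle\le\tfrac12\|T-X\|^2+\tfrac12\|T-\widehat T\|^2+\langle X,T-\widehat T\rangle.\qquad∎$$

In particular, $\kappa=\sqrt R$ covers the global optimizers of the $R$-term problems in [6, 10, 19].

## 5. Lower bounds.

All our examples have size $2\times\cdots\times2$. Define tensors $E_j$ by

$$(\mathbf e_0+x\mathbf e_1)^{\otimes k}=\sum_{j\ge0}x^jE_j .$$

Thus $E_j$ is the sum of the $\binom kj$ standard basis tensors with exactly $j$ factors equal to $\mathbf e_1$. Taking finite differences at $x=0,\eta,\dots,(R-1)\eta$ and letting $\eta\to0$ shows that

$$\text{every real combination of }E_0,\dots,E_{R-1}\text{ is a limit of tensors of real rank at most }R.\tag{5.1}$$

**5.1. An inequality for orthogonal families.** A *weight* is a function $\omega$ from the unit vectors of $\mathbb C^2$ to $[0,1]$ that depends only on the line spanned by its argument and satisfies $\omega(\mathbf x)+\omega(\mathbf y)=1$ whenever $\mathbf x\perp\mathbf y$. It need not be a quadratic form.

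**LEMMA 5.1** (cf. [2]). *Let $\omega_1,\dots,\omega_k$ be weights, and put $\Omega(\bigotimes_i\mathbf x_i)=\prod_i\omega_i(\mathbf x_i)$. Every family in $(\mathbb C^2)^{\otimes k}$ satisfying* (1.2) *has $\sum_r\Omega(H_r)\le1$.*

*Proof.* For each mode $i$, consider the unordered pairs of orthogonal lines that contain some $\mathbf u_r^{(i)}$. From each pair, independently select one line with the probability given by $\omega_i$. The event that all $k$ lines of $H_r$ are selected has probability $\Omega(H_r)$. By (1.2), these events are disjoint. ∎

**5.2. Complex terms.** Let $W_m=E_1/\sqrt m$, where $E_1$ is taken of order $m$. This tensor has norm one.

**LEMMA 5.2.** *There is an absolute constant $m_0>e^{12}$ such that, for each $m\ge m_0$, some weight $\omega$ satisfies*

$$|\langle H,W_m\rangle|^2\le\tfrac12\,\Omega^{\,1-12/\log m},\qquad\Omega=\prod_{j=1}^m\omega(\mathbf x_j),$$

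*for all $H=\bigotimes_{j=1}^m\mathbf x_j$ with unit vectors $\mathbf x_j\in\mathbb C^2$.*

*Proof.* Throughout, $m$ is sufficiently large and $\eta=m^{-1/2}$. For a unit vector $\mathbf x$, put $v=|\langle\mathbf x,\mathbf e_0\rangle|^2$ and $w=1-v$, and define

$$\omega(\mathbf x)=\begin{cases}(v+1/m)/10,&v\le\eta,\\ v,&\eta<v<1-\eta,\\ 1-(w+1/m)/10,&w\le\eta.\end{cases}$$

Passing to an orthogonal vector exchanges $v$ and $w$, so $\omega$ is a weight. It is also positive. Let $J_1,J_2,J_3$ be the sets of indices $j$ for which $\mathbf x_j$ falls under the three cases, and put

$$U=\sum_{j\in J_2}\log\frac1{v_j},\qquad a=\Big(\sum_{j\in J_3}\frac{w_j}{v_j}\Big)^{1/2},\qquad Q=\prod_{j\in J_1}\Big(v_j+\frac1m\Big)\prod_{j\notin J_1}v_j .$$

We start from

$$|\langle H,W_m\rangle|\le\sum_{j=1}^m\sqrt{w_j/m}\ \prod_{i\ne j}\sqrt{v_i}.$$

A summand with $j\in J_1$ is at most $\sqrt Q$. Any other summand is at most $\sqrt Q\sqrt{w_j/(mv_j)}$. For $j\in J_2$ we have $v_jw_j\ge\eta/2$ and $w_j\le\log(1/v_j)$, so

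$$\sqrt{w_j/v_j}=w_j/\sqrt{v_jw_j}\le\sqrt2\,m^{1/4}\log(1/v_j).$$

Using the Cauchy–Schwarz inequality on $J_3$, we get

$$|\langle H,W_m\rangle|\le\sqrt Q\,\big(|J_1|+\sqrt2\,m^{-1/4}U+a\big).$$

Let $y=2\log(1/\Omega)/\log m$. Since $\Omega\le\eta^{|J_1|}e^{-U}$, we have $y\ge|J_1|+2U/\log m$. For large $m$ it follows that

$$|\langle H,W_m\rangle|\le\sqrt Q\,(a+y).\tag{5.2}$$

Next we compare $Q$ with $\Omega$. For $j\in J_3$ we have $w_j/v_j\le2\eta$, and so, for large $m$,

$$\frac{\omega(\mathbf x_j)}{v_j}=1+0.9\frac{w_j}{v_j}-\frac{0.1}{mv_j}\ge\Big(1+0.9\frac{w_j}{v_j}\Big)\Big(1-\frac{0.1}{mv_j}\Big)\ge\exp\Big(0.85\frac{w_j}{v_j}-\frac{0.11}m\Big).$$

As $|J_1|\le y$, this gives $Q\le\Omega\,10^{y}\exp(0.11-0.85a^2)$. Furthermore,

$$(a+y)e^{-0.425a^2}\le(0.85e)^{-1/2}+y\le\tfrac23+y\le\tfrac23e^{3y/2}.$$

Substituting into (5.2), we conclude that

$$|\langle H,W_m\rangle|^2\le\tfrac49e^{0.11}(10e^3)^y\,\Omega\le\tfrac12e^{6y}\,\Omega=\tfrac12\Omega^{\,1-12/\log m}.\qquad∎$$

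**THEOREM 5.3.** *Let $R\ge2$, $0\le\varepsilon<1$, $s=\lfloor\log_2R\rfloor$, and $m=\lfloor k/s\rfloor\ge m_0$. There is a real $2\times\cdots\times2$ tensor $T$ of order $k$ and real rank at most $R$ such that*

$$M_{\mathbb C}(T,\varepsilon)\ge\big((1-\varepsilon)R/2\big)^{(\log m)/12}.$$

*Proof.* By (5.1), the unit tensor $T=W_m^{\otimes s}\otimes\mathbf e_0^{\otimes(k-ms)}$ is a limit of real tensors of rank at most $2^s\le R$. By Lemma 2.1 it suffices to treat this tensor.

Use the weight of Lemma 5.2 in the first $ms$ modes and the weight $|\langle\mathbf x,\mathbf e_0\rangle|^2$ in the others. Put $\xi=12/\log m<1$. Every unit rank-1 tensor $H$ then satisfies $|\langle H,T\rangle|^2\le2^{-s}\Omega(H)^{1-\xi}$. If $H_1,\dots,H_M$ satisfy (1.2) and (2.1), then Hölder's inequality and Lemma 5.1 give

$$1-\varepsilon\le2^{-s}\sum_{r=1}^M\Omega(H_r)^{1-\xi}\le2^{-s}M^\xi\le2M^\xi/R.\qquad∎$$

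The familiar lower bound through the spectral norm cannot give this result. A single rank-1 term already captures the fraction $(1-1/m)^{(m-1)s}\ge R^{-3/2}$ of the squared norm of $W_m^{\otimes s}$, however large $m$ is.

**5.3. Real terms.** We begin with exact decompositions.

**THEOREM 5.4.** *Over either field, a tensor of order $k$ and rank at most $R$ has orthogonal rank at most $\binom{k+R-2}{R-1}\le k^{R-1}$. For size $2\times\cdots\times2$ the bound improves to $N=\sum_{j<R}\binom{k-1}j$. Over $\mathbb R$ the value $N$ is attained.*

*Proof.* Write $T=\sum_{r=1}^R\mathbf a_r\otimes T_r$, where each $T_r$ has rank at most one. A QR factorization gives orthonormal vectors $\mathbf q_j$, $j\le\min\{I_1,R\}$, such that $\mathbf a_r$ is a combination of those with $j\le r$. Thus $T=\sum_j\mathbf q_j\otimes S_j$ with $\operatorname{rank}S_j\le R-j+1$.

Orthogonal decompositions of the $S_j$ combine into one of $T$. So the maximal orthogonal rank $F(k,R)$ satisfies

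$$F(k,R)\le\sum_{r=1}^RF(k-1,r),\qquad F(1,R)=1\quad(R\ge1).$$

For size $2\times\cdots\times2$, only $r=R$ and $r=R-1$ occur, with $F(k,0)=0$. Both upper bounds follow by induction.

For the lower bound, consider

$$Y=\operatorname{Re}\big(\mathrm i^{R-1}(\mathbf e_0-\mathrm i\mathbf e_1)^{\otimes k}\big)=\sum_{j\equiv R-1\ (\mathrm{mod}\ 2)}(-1)^{(R-1-j)/2}E_j .$$

This is a form of the tensor of complex multiplication, an orthogonal tensor in the sense of [13]. Every real unit vector $\mathbf x$ has $|\langle\mathbf x,\mathbf e_0-\mathrm i\mathbf e_1\rangle|=1$. Hence $|\langle H,Y\rangle|\le1$ for all real unit rank-1 tensors $H$.

Let $T$ be the part of the sum with $j<R$. By Pascal's rule it has exactly $N$ nonzero entries, all equal to $\pm1$. If $T=\sum_{r=1}^M\lambda_rH_r$ is a real orthogonal decomposition, then

$$N=\langle T,Y\rangle\le\sum_r|\lambda_r|\le\sqrt M\,\|T\|=\sqrt{MN}.$$

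So $M\ge N$. Now apply (5.1) and Lemma 2.1. ∎

Over the reals, allowing a fixed error lowers the exponent of $k$ only slightly.

**THEOREM 5.5.** *Let $0<\varepsilon<1$, $\delta=1-\varepsilon$, $\Lambda=\log(4/\delta)$, and $C=10/\sqrt\delta+3\Lambda+1$. For $k\ge2R$ there is a real $2\times\cdots\times2$ tensor $T$ of order $k$ and real rank at most $R$ such that*

$$M_{\mathbb R}(T,\varepsilon)\ge(k/R)^{R-C\sqrt R}.$$

*Proof.* We may assume that $R>C\sqrt R$. Put

$$\nu=R-10\sqrt{R/\delta}>0,\qquad b=\nu/k<1/2,\qquad \mathbf c=\sqrt{1-b}\,\mathbf e_0+\mathrm i\sqrt b\,\mathbf e_1,\qquad Y=\mathbf c^{\otimes k}.$$

Then $\|Y\|=1$ and $\|\operatorname{Re}Y\|^2=(1+(1-2b)^k)/2\ge1/2$. Let $T$ be the projection of $\operatorname{Re}Y$ onto the span of $E_0,\dots,E_{R-1}$. By (5.1) and Lemma 2.1, it suffices to treat $T$.

The squared norms of the components of $Y$ along the $E_j$ form the binomial distribution with parameters $k$ and $b$. Chebyshev's inequality therefore gives

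$$\|\operatorname{Re}Y-T\|^2\le\nu/(R-\nu)^2\le\delta/100 .$$

Suppose that real tensors $H_1,\dots,H_M$ satisfy (1.2) and (2.1), and let $\Pi$ project onto their span. Since $\Pi$ is real,

$$\|\Pi Y\|\ge\|\Pi\operatorname{Re}Y\|\ge\sqrt\delta\,\|T\|-\sqrt\delta/10\ge\sqrt\delta/2.\tag{5.3}$$

Put $u=R^{-1/2}$ and $\xi=u/\log(1/b)$, so that $b^\xi=e^{-u}$. In every mode use the weight

$$\omega(\mathbf x)=\frac{q^{1+\xi}}{q^{1+\xi}+(1-q)^{1+\xi}},\qquad q=|\langle\mathbf x,\mathbf c\rangle|^2 .$$

For real $\mathbf x$ we have $b\le q\le1-b$. By convexity, the denominator is then at most

$$b^{1+\xi}+(1-b)^{1+\xi}\le1-b(1-e^{-u})\le\exp\big(-b(u-u^2/2)\big).$$

Thus $|\langle H_r,Y\rangle|^{2(1+\xi)}\le e^{-\nu(u-u^2/2)}\,\Omega(H_r)$. From (5.3), Hölder's inequality, and Lemma 5.1,

$$(\delta/4)^{1+\xi}\le M^\xi\sum_r|\langle H_r,Y\rangle|^{2(1+\xi)}\le M^\xi e^{-\nu(u-u^2/2)} .$$

Take logarithms and use $\log(1/b)\ge\log(k/R)>1/2$. This yields

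$$\log M\ge\Big(\nu-\frac{\nu u}2-\frac\Lambda u\Big)\log\frac1b-\Lambda\ge(R-C\sqrt R)\log\frac1b\ge(R-C\sqrt R)\log\frac kR.\qquad∎$$

*Proof of Theorem* 1.1. If $T$ has rank at most $R$, then $d_R(T)=0$, so some outcome of the algorithm in Theorem 4.2 has squared error at most $\varepsilon\|T\|^2$. For fixed $\varepsilon$ and $k\ge R\ge2$, it has $k^{O(\log R)}$ terms.

For $k\ge R\ge R_0$ with $R_0$ large, the parameters in Theorem 5.3 satisfy $m\ge\max\{m_0,\sqrt k\}$ and $(1-\varepsilon)R/2\ge\sqrt R$. This proves (1.3) with $c=1/48$. The remaining assertions are Theorems 5.4 and 5.5. ∎

For $2\times\cdots\times2$ tensors the condition $k\ge R$ can be relaxed. In this case $D(T)\le k$, so Lemma 3.1 gives at most $(ek/t)^t$ terms when $t\le k$. Together with Theorem 5.3, this shows that the worst case over $\mathbb C$ is $(k/\log R)^{\Theta(\log R)}$ for fixed $\varepsilon$, whenever $R$ and $k/\log R$ are sufficiently large.

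## 6. Conclusion.

For high order and fixed accuracy, replacing $R$ arbitrary rank-1 terms by mutually orthogonal ones costs a power of $k$ in the worst case. The exponent is $\Theta(\log R)$ over $\mathbb C$ and $R-O(\sqrt R)$ over $\mathbb R$. In the complex case an SVD-based algorithm attains the optimal exponent up to a constant factor, and it has a global additive error bound for every input.

The following questions are not settled here:

- Over $\mathbb C$, the dependence of the exponent on $\varepsilon$ as $\varepsilon\to0$ is open. For exact decompositions our bounds place it between a constant multiple of $\log R$ and $R-1$.
- Our lower bounds use modes of size two. They do not determine the growth in $R$ for a fixed small order such as $k=3$.
- The constants are far from optimized, and the analysis assumes exact arithmetic. We report no numerical experiments, and the practical performance of Algorithm 1 remains to be examined.
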